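# The Exact Speed Limit of Swarm-Based Inertial Methods for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Luan and Wang derive swarm-based inertial methods from the generalized Onsager principle, which leaves the friction operators and the mass exchange to the designer. We determine how fast any such method can be on smooth convex functions in high dimension. The agents start at rest, gain no energy, and observe the objective only near their paths. Time $\tau$ is measured on a clock set by the masses and normalized by the initial gap and distance.

We find in closed form the minimax time needed to reduce the optimality gap by a factor $\varepsilon$. It equals the free-fall time for $\varepsilon\ge 5/32$ and is strictly larger for $\varepsilon<5/32$. In every dimension $d$, a single agent achieves this time, using a skew-symmetric friction built from the gradient and the Hessian and singular at minimizers. Its relative gap is at most $\frac14e^{13/2}e^{-4\tau^2}$, and both constants are optimal among dimension-free bounds. Given any shorter time, a randomized, fully communicating swarm of $e^{\kappa d}$ agents fails to meet it on some objective, for a suitable $\kappa>0$ and all large $d$. For $\varepsilon<5/32$, a swarm of $e^{O(d)}$ agents obeying the same information and energy constraints is strictly faster than one agent. We also obtain the sharp Gaussian exponent when the Lipschitz constant of the gradient is fixed and the agents start at a common point.

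## 1 Introduction

A swarm-based inertial method minimizes a function $F$ by letting $N$ massive agents move in the potential $F$ while they exchange information. Wu, Luan and Wang [1] organize these methods by the generalized Onsager principle:

$$
m_i\ddot x_i+\big(\tfrac12\dot m_i+m_iR_i\big)\dot x_i+a_i\nabla F(x_i)=0,\qquad i=1,\dots,N. \tag{1}
$$

Here $m_i(t)>0$ is a mass, $a_i>0$ is a constant, and the friction operator satisfies $\langle R_iy,y\rangle\ge0$. The main model of [1] is

$$
\ddot x+\Big[\frac\alpha t I-\frac\alpha t\mathbf 1\nabla F(x)^T+\gamma(t)\nabla^2F(x)\Big]\dot x+\beta(t)\nabla F(x)=0. \tag{2}
$$

For convex $F$, and under growth conditions on the coefficients, they state the rate $O(1/\delta(t))$, where $\delta=t^2(\beta-\dot\gamma-\gamma/t)$. On quadratic test functions they observe higher powers of $1/\delta$, mostly between 3 and 5. This raises two questions about the whole framework. How much can be gained by choosing the friction differently? How much can be gained by adding agents?

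Two normalizations are needed. First, decreasing the masses speeds up the motion, so we measure time by the clock

$$
\tau(t)=\int_{t_0}^t\max_i\sqrt{a_i/m_i(s)}\;ds. \tag{3}
$$

Second, we let $\mathcal F_d$ be the class of convex $F\in C^\infty(\mathbb R^d)$ with Lipschitz gradient such that $F(0)=1$, $\min F=0$, and some minimizer $x^*$ has $\|x^*\|\le1$. A problem with initial gap $\Delta$ and initial distance at most $D$ reduces to this one, with time unit $D/\sqrt\Delta$.

The answers are expressed by the function $\mathcal T>0$ defined by

$$
\mathcal T(\varepsilon)^2=
\begin{cases}
2(1-\varepsilon), & 5/32\le\varepsilon<1,\\[4pt]
\dfrac32+\dfrac1{8(1-q)}+\dfrac14\log\dfrac{1-q}{2q}, & 0<\varepsilon<5/32,
\end{cases} \tag{4}
$$

where $q\in(0,1/3)$ solves $q(8-9q)=16\varepsilon(1-q)$. We prove the following.

- **One agent needs at most $\mathcal T(\varepsilon)$.** An explicit friction operator brings every $F\in\mathcal F_d$ down to level $\varepsilon$ by this time. The resulting decay is Gaussian in $\tau$ (Theorem 3.3).
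- **No swarm of subexponential size is faster in high dimension.** This holds for agents that start at rest, gain no energy and use local information. The friction, mass exchange, communication and randomization are arbitrary (Theorem 4.2).
- **The exponential size is necessary and sufficient.** For $\varepsilon<5/32$, a swarm of $e^{O(d)}$ agents with the same information and energy constraints beats $\mathcal T(\varepsilon)$. For $\varepsilon\ge5/32$, no such swarm started at the origin does (Theorem 4.4).
- **Smoothness changes only a constant.** If $\nabla F$ is $L$-Lipschitz with $L>2$ fixed, the minimax value of $\tau^2$ is asymptotic to $\frac14(1-2/L)\log(1/\varepsilon)$. The lower bound is for swarms started at the origin, with $d\ge\log^4(1/\varepsilon)\log(2N)$ (Theorem 4.3).

For comparison, friction of the shape used in (2), with nonnegative scalar part, needs $\tau^2\ge1/(2\varepsilon)$ in the worst case when $d\ge2$ and $\varepsilon\le1/2$ (Proposition 2.2). In this sense the best member of (1) is exponentially faster than (2).

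These statements concern the time of motion. The optimal friction is singular at minimizers, and we claim no improvement in the number of gradient evaluations.

### 1.1 Swarm-based optimization

Communication by mass transfer was introduced for gradient descent by Lu, Tadmor and Zenginoğlu [2], and [1] combines it with inertia. These methods are designed for nonconvex problems. A lower bound for convex objectives also limits their worst case on any larger class. Our lower bound does not depend on the transfer rule, which enters only through the clock (3).

### 1.2 Dissipative inertial dynamical systems

Su, Boyd and Candès [3] proved the bound $2D^2/t^2$ for the friction $3/t$. Attouch, Chbani, Fadili and Riahi [4] obtained $O(1/\delta(t))$ with Hessian-driven damping and time scaling, and (2) extends their system. Energy conservation was proposed as a design principle by De Luca and Silverstein [5]. Betti, Gori, Melacci and Zhao [6] optimize the speed along the gradient curve for a different cost. In our problem the curve is free and the speed is limited by energy. The optimality of the gradient curve is a conclusion.

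### 1.3 Lower bounds

The closest continuous-time result that we know is due to Muehlebach and Jordan [7]. They bound exponential rates by linearizing a smooth autonomous method at a nondegenerate minimizer. Our class contains singular, history-dependent and multi-agent laws, to which linearization does not apply. In discrete time, Drori [8] found the exact minimax error of first-order methods for smooth convex minimization.

Our hard functions build on the maximum of linear forms of Nemirovski and Yudin [9]. Hiding those forms along random directions is standard in lower bounds for parallel optimization [10, 11]. Movement costs have been studied for gradient curves [12] and for chasing nested convex bodies [13]. In particular, [12] obtains path lengths of order $\sqrt{\log(\text{condition number})}$ for quadratics. The new steps here are to match the slopes of the hard function to an extremal gradient curve, and to control all agents by one sequence of linear potentials. Together they make the upper and lower bounds agree exactly.

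### 1.4 Outline of the paper

Section 2 defines admissible swarms and treats the model (2). Section 3 constructs the optimal dynamics. Section 4 proves the lower bounds and analyzes large swarms. Section 5 concludes, and Appendix A solves the variational problem behind (4).

## 2 Admissible swarm-based inertial methods

### 2.1 Locality and energy

Along (1), the energy $E_i=\frac12m_i\|\dot x_i\|^2+a_iF(x_i)$ satisfies $\dot E_i=-m_i\langle R_i\dot x_i,\dot x_i\rangle\le0$. An agent that starts at rest at $\xi_i$ therefore obeys

$$
\tfrac12\|dx_i/d\tau\|^2+F(x_i)\le F(\xi_i).
$$

Our lower bounds use only this inequality and the locality of information, and we relax both. Below, $B(x,\rho)$ is a closed ball. Except in Section 2.2, dots denote derivatives in $\tau$.

**Definition 2.1.** A *swarm* of $N$ agents assigns to each objective $F$ locally Lipschitz curves $x_1^F,\dots,x_N^F:[0,\infty)\to\mathbb R^d$. It is *$\rho$-admissible* if the following hold.

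- **(A1)** The starting points $\xi_i=x_i^F(0)$ lie in $B(0,1)$ and do not depend on $F$.
- **(A2)** If $F=G$ on $B(x_i^F(s),\rho)$ for all $i$ and all $s\le\tau$, then $x_i^G=x_i^F$ on $[0,\tau]$ for all $i$.
- **(A3)** For every $i$ and almost every $\tau$, we have $\frac12\|\dot x_i^F\|^2+\min_{B(x_i^F,\rho)}F\le F(\xi_i)$.

The swarm is *admissible* if it is $\rho$-admissible for every $\rho>0$. A *randomized* swarm depends measurably on a random seed and has the stated properties for each value of the seed.

Suppose that the $R_i$ and $\dot m_i$ in (1) are computed from the past of the swarm and from the derivatives of $F$, of any order, at the visited points. Suppose also that solutions are unique and start at rest at points as in (A1). Then (1), written in the clock (3), is admissible. Indeed, under the hypothesis of (A2), the solution for $F$ also solves the equations for $G$, with the same masses and the same clock. An agent that is removed or stopped is regarded as frozen.

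**Remark 2.1.** The tolerance $\rho$ accommodates time discretizations. For example, take $m_i=a_i=1$ and the backward Euler scheme

$$
x^{k+1}=x^k+hy^{k+1},\qquad y^{k+1}=y^k-hRy^{k+1}-h\nabla F(x^{k+1}),\qquad x^0=y^0=0.
$$

By convexity, $\frac12\|y^k\|^2+F(x^k)$ is nonincreasing, so the steps have length at most $\sqrt2h$. If $R$ is computed locally and each step is uniquely solvable, the piecewise linear interpolant is $\rho$-admissible for $\rho>\sqrt2h$.

### 2.2 Friction coupled with the gradient and the Hessian

Equation (2) has the form (1) with $a=1$, $m=1/\beta$ and

$$
R=rI+\mu\,\mathbf 1\nabla F^T+\gamma\nabla^2F, \tag{5}
$$

where $r=\alpha/t+\dot\beta/(2\beta)$ and $\mu=-\alpha/t$. This operator need not be dissipative, so we treat it directly.

**Proposition 2.2.** *Let $d\ge2$, $0<\varepsilon\le1/2$ and $0<b<1$. There is $F\in\mathcal F_d$ with the following property. Suppose that the agents start at rest at the origin and solve (1) with frictions of the form (5), for any continuous coefficients with $r\ge0$. Then $F(x_i(t))>\varepsilon$ as long as $\tau(t)^2<b^2/(2\varepsilon)$.*

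*Proof.* Choose orthonormal vectors $e,e'$ with $e\perp\mathbf 1$. Put $b'=(1+b)/2$ and $b''=\sqrt{1-b'^2}$. Mollify $2\varepsilon(1-s/b)_+$ with a narrow even kernel to get a smooth convex $\phi\ge0$ that is unchanged for $s\le b/2$ and vanishes at $b'$. Then

$$
F(x)=\phi(\langle e,x\rangle)+(1-2\varepsilon)\big(1-\langle e',x\rangle/b''\big)^2
$$

belongs to $\mathcal F_d$. Let $s=\langle e,x_i\rangle$ and $p=\sqrt{m_i/a_i}\,\dot s$. While $s\le b/2$, we have $e^T\nabla^2F=0$, so

$$
\dot p=-rp+(2\varepsilon/b)\sqrt{a_i/m_i}.
$$

Hence $0\le p\le2\varepsilon\tau/b$ and $s\le\varepsilon\tau^2/b$. For $\tau^2<b^2/(2\varepsilon)$ this keeps $s<b/2$, where $F\ge\phi(s)>\varepsilon$. ∎

**Remark 2.2.** The experiments in [1] use $\alpha=2$, $\gamma=200$ and $\beta=500/t$. Then $r=3/(2t)$, $\delta=300t$ and $\tau^2\le2000t$. For $t\ge1$, the worst-case gap at time $t$ is thus at least $3/(40\,\delta(t))$. The higher exponents observed on quadratics cannot hold uniformly on $\mathcal F_d$.

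## 3 The optimal inertial dynamics

### 3.1 The steepest descent curve

Let $F\in\mathcal F_d$. Along the gradient flow from the origin, $F$ decreases strictly and tends to $0$. We may therefore parametrize this curve by the level $f\in(0,1]$. It becomes a curve $Y$ with

$$
F(Y(f))=f,\qquad Y(1)=0,\qquad Y'=\nabla F(Y)/\|\nabla F(Y)\|^2.
$$

Put $\ell(f)=1/\|\nabla F(Y(f))\|$, the length traveled per unit decrease of $F$.

**Lemma 3.1.** *The function $\ell$ is nonincreasing, and for $0<z\le1$,*

$$
\int_0^z2f\,\ell(f)^2\,df\le\|Y(z)-x^*\|^2\le1. \tag{6}
$$

*Proof.* By convexity,

$$
\frac d{df}\|\nabla F(Y)\|^2=2\ell^2\langle\nabla^2F\,\nabla F,\nabla F\rangle\ge0
$$

and

$$
\frac d{df}\|Y-x^*\|^2=2\ell^2\langle\nabla F(Y),Y-x^*\rangle\ge2f\ell^2. \tag{7}
$$

Integrating (7) gives (6). ∎

An agent that follows $Y$ without losing energy has speed $\sqrt{2(1-f)}$ at level $f$. It reaches level $\varepsilon$ at time

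$$
J_\varepsilon(\ell)=\int_\varepsilon^1\frac{\ell(f)}{\sqrt{2(1-f)}}\,df.
$$

**Lemma 3.2.** *The maximum of $J_\varepsilon(\ell)$ over nonincreasing $\ell\ge0$ with $\int_0^12f\ell^2\,df\le1$ is $\mathcal T(\varepsilon)$. It is attained by a positive continuous function on $[0,1]$. Moreover, $\mathcal T(\varepsilon)^2>2(1-\varepsilon)$ for $\varepsilon<5/32$, and*

$$
\mathcal T(\varepsilon)^2\le\frac{13}8+\frac14\log\frac1{4\varepsilon}\qquad(0<\varepsilon<1). \tag{8}
$$

*The difference between the two sides of (8) tends to $0$ as $\varepsilon\to0$.*

The proof is in Appendix A.

### 3.2 Underdamped dynamics with a commutator friction

On $\{F>0\}$, let $\nu=\nabla F/\|\nabla F\|$ and $\Pi=\nu\nu^T$. Define the skew-symmetric operator

$$
R^*(x,y)=\frac{\|y\|}{\|\nabla F(x)\|}\big(\nabla^2F(x)\,\Pi(x)-\Pi(x)\,\nabla^2F(x)\big),
$$

and consider

$$
\ddot x+R^*(x,\dot x)\,\dot x+\nabla F(x)=0,\qquad x(0)=\dot x(0)=0. \tag{9}
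$$

The coefficients are locally Lipschitz on $\{F>0\}$, so the solution is unique there. We stop the agent if it reaches a minimizer. This is an admissible one-agent method of the form (1). It uses no knowledge of $\varepsilon$, $\Delta$, $D$ or the minimum value.

**Theorem 3.3.** *For every $d$, every $F\in\mathcal F_d$ and every $\varepsilon\in(0,1)$, the solution of (9) has $F(x(\tau))\le\varepsilon$ for all $\tau\ge\mathcal T(\varepsilon)$. In particular,*

$$
F(x(\tau))\le\tfrac14e^{13/2}\,e^{-4\tau^2}\qquad\text{for all }\tau\ge0. \tag{10}
$$

*Proof.* Solve the first-order system

$$
\dot x=-v\,\nu(x),\qquad \dot v=\|\nabla F(x)\|,\qquad x(0)=0,\quad v(0)=0.
$$

Then $v>0$ for $\tau>0$, and $\frac12v^2+F(x)=1$. Differentiating $\nu$ gives

$$
v\dot\nu=-\frac{v^2}{\|\nabla F\|}(I-\Pi)\nabla^2F\,\nu=R^*(x,\dot x)\,\dot x.
$$

Thus $\ddot x=-\dot v\nu-v\dot\nu=-\nabla F-R^*\dot x$, and $x$ is the solution of (9).

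The agent moves along $Y$, and its level $f$ satisfies $\dot f=-\sqrt{2(1-f)}/\ell(f)$, with $f<1$ for $\tau>0$. Since $Y([\varepsilon,1])$ is compact in $\{F>0\}$, the solution exists until it reaches level $\varepsilon$. It does so at time $J_\varepsilon(\ell)$, which is at most $\mathcal T(\varepsilon)$ by Lemmas 3.1 and 3.2.

If $0<F(x(\tau))<1$, taking $\varepsilon=F(x(\tau))$ in (8) gives (10). In the remaining cases (10) is trivial. ∎

**Remark 3.1.** Symmetric friction comes arbitrarily close to the same time. For $0<\lambda<1$, let $z(\tau)=x(\sqrt\lambda\,\tau)$ and

$$
w=R^*(z,\dot z)\dot z-(1-\lambda)\nabla F(z).
$$

Then $\ddot z+w+\nabla F(z)=0$. For $\tau>0$ and before the agent stops,

$$
\langle w,\dot z\rangle=(1-\lambda)\|\dot z\|\,\|\nabla F(z)\|>0.
$$

So $z$ solves (1) with the symmetric positive semidefinite friction $R=ww^T/\langle w,\dot z\rangle$, which is singular at $\tau=0$, like $3/t$. It reaches level $\varepsilon$ by time $\mathcal T(\varepsilon)/\sqrt\lambda$.

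## 4 Lower bounds for swarms

### 4.1 A family of hard objectives

Fix $0<\eta<1/5$, levels $1=f_1>\dots>f_{n+1}>0$ and weights $b_1,\dots,b_n>0$. Put

$$
g_j=(1-3\eta)f_j-(1+3\eta)f_{j+1},\qquad \ell_k^2=\sum_{j\le k}b_j^2,\qquad c_j=f_jb_j,\qquad c=\min_jc_j.
$$

We assume that

$$
g_j>0\ \text{ for all }j,\qquad (1+\eta)^2\sum_jc_j^2\le1. \tag{11}
$$

Let $d\ge n$, and take $n$ disjoint blocks of $p=\lfloor d/n\rfloor$ coordinates. Let $u_j$ be supported on the $j$-th block, with independent uniformly random entries $\pm p^{-1/2}$. The vectors $u_j$ are independent and orthonormal. Write $s_j(x)=\langle u_j,x\rangle/c_j$.

Let $\zeta_1,\dots,\zeta_n$ be independent, with a fixed smooth even density supported in $[-1,1]$. For $1\le k\le n$ define

$$
F_k(x)=\mathbb E_\zeta\max\Big\{0,\ \max_{j\le k}f_j\big(1-s_j(x)+\eta\zeta_j\big)\Big\}. \tag{12}
$$

We call the terms of the inner maximum *pieces*.

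In the variables $s_j$, the function $F_k$ is the convolution of a 1-Lipschitz convex function with a smooth product density. It is therefore smooth and convex. Placing one derivative on the density gives

$$
\|\nabla^2F_k\|\le C\sqrt n/(\eta c^2), \tag{13}
$$

with an absolute constant $C$. At the origin the first piece always dominates, because $g_1>0$. Thus $F_k(0)=1$. Also $F_k$ vanishes at $(1+\eta)\sum_jc_ju_j$, which has norm at most 1. Hence $F_k\in\mathcal F_d$.

**Proposition 4.1.** *Let $\rho=\eta c$, and let $v:[0,\infty)\to[0,2]$ be nonincreasing with $v(f_2)>0$. Consider a deterministic swarm of $N$ agents, defined on all the functions (12), that satisfies (A1) and (A2). Assume that, for each such function $F$ with $\max_iF(\xi_i)\le1+2\eta$,*

$$
\|\dot x_i^F\|\le v\Big(\min_{B(x_i^F,\rho)}F\Big)\quad\text{almost everywhere}. \tag{14}
$$

*Set*

$$
T=\sum_{j=1}^n\frac{\ell_jg_j}{v(f_{j+1})}.
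$$

*Then $F_n(x_i^{F_n}(\tau))>f_{n+1}$ for all $i$ and all $\tau\le T$, except on an event of probability at most*

$$
2n^2N\Big(1+\frac{4T}{\eta c}\Big)\exp\Big(-\frac{p\,\eta^2c^2}{8(1+2T)^2}\Big). \tag{15}
$$

*Proof.* **Step 1: the hidden directions stay hidden.** For $1\le k<n$, let $x_i^{(k)}$ be the trajectories for $F_k$, and let $x_i^{(0)}\equiv\xi_i$. These curves depend only on $u_1,\dots,u_k$.

Condition on those vectors. If $k\ge1$, suppose that $\max_iF_k(\xi_i)\le1+2\eta$, which is also determined by them. On $[0,T]$ the curves are then 2-Lipschitz and lie in $B(0,1+2T)$. For $j>k$ and a fixed point $x$ of this ball, Hoeffding's inequality gives

$$
\mathbb P\big(|\langle u_j,x\rangle|>\eta c/2\big)\le2\exp\Big(-\frac{p\,\eta^2c^2}{8(1+2T)^2}\Big).
$$

Apply this to each agent at the times in $[0,T]$ that are multiples of $\eta c/4$. Between these times an agent moves by at most $\eta c/2$. Take a union bound over the at most $n^2$ pairs $k<j$.

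Outside an event of probability at most (15), the case $k=0$ gives $|s_j(\xi_i)|\le\eta$ for all $i,j$. This implies $F_k(\xi_i)\le1+2\eta$ for every $k\le n$, so the supposition above holds. Therefore

$$
|s_j(x_i^{(k)}(\tau))|\le\eta\qquad\text{for }0\le k<j\le n,\ \ \tau\le T,\ \text{ and all }i. \tag{16}
$$

From now on we assume (16).

**Step 2: the pieces are found in order.** Define

$$
P_k(x)=\max_{j\le k}f_j\big(1-2\eta-s_j(x)\big),\qquad h_k=(1+3\eta)f_{k+1}.
$$

On $B(x,\rho)$, each $s_j$ differs from $s_j(x)$ by at most $\eta$. So throughout this ball, and for every $\zeta$, the largest of the first $k$ pieces is at least $P_k(x)$. If $j>k$ and $|s_j(x)|\le\eta$, then the $j$-th piece is at most $h_k$ there. This gives two facts.

- (i) $\min_{B(x,\rho)}F_n\ge P_k(x)$.
- (ii) If $P_k(x)\ge h_k$ and $|s_j(x)|\le\eta$ for all $j>k$, then $F_n=F_k$ on $B(x,\rho)$.

Write $x_i=x_i^{F_n}$. Let $\tau_0=0$, and let $\tau_k$ be the first time at which $\min_iP_k(x_i)\le h_k$. Initially $P_k(\xi_i)\ge1-3\eta>h_1\ge h_k$. Hence every agent satisfies $P_k\ge h_k$ on $[0,\tau_k]$. Since $P_k\le P_{k+1}$ and $h_k>h_{k+1}$, the times $\tau_k$ are nondecreasing.

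Suppose, for a contradiction, that some agent has $F_n\le f_{n+1}$ at a time $\tau\le T$. By (i) and $f_{n+1}<h_n$, we get $\tau_n<T$.

Fix $1\le k<n$. Let $\sigma$ be the smaller of $T$ and the first time at which $\min_iP_k(x_i^{(k)})\le h_k$. By (16), (ii) and (A2), we have $x_i=x_i^{(k)}$ on $[0,\sigma]$. If $\sigma<\tau_k$, then $\sigma<T$, so $\min_iP_k(x_i(\sigma))\le h_k$. This contradicts the definition of $\tau_k$. Thus $\tau_k\le\sigma$, and (16) yields

$$
|s_j(x_i(\tau_{j-1}))|\le\eta\qquad\text{for all }i\text{ and }1\le j\le n. \tag{17}
$$

**Step 3: linear potentials.** Let

$$
\Phi_k(x)=\sum_{j\le k}b_j\langle u_j,x\rangle=\sum_{j\le k}b_j^2f_js_j(x),
$$

so that $\|\nabla\Phi_k\|=\ell_k$. On $[0,\tau_j]$, fact (i) and (14) bound the speed of every agent by $v_j:=v(f_{j+1})$. With (17), this gives

$$
\Phi_j(x_i(\tau_j))\le\Phi_{j-1}(x_i(\tau_{j-1}))+\eta b_j^2f_j+\ell_jv_j(\tau_j-\tau_{j-1}).
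$$

Summing, we find that every agent satisfies

$$
\Phi_k(x_i(\tau_k))\le\eta\sum_{j\le k}b_j^2f_j+\sum_{j\le k}\ell_jv_j(\tau_j-\tau_{j-1}). \tag{18}
$$

Some agent, which may depend on $k$, has $P_k(x_i(\tau_k))\le h_k$. At that point $f_js_j\ge(1-2\eta)f_j-h_k$ for every $j\le k$. Inserting this into (18) gives

$$
\begin{aligned}
\sum_{j\le k}\ell_jv_j(\tau_j-\tau_{j-1})
&\ge\sum_{j\le k}b_j^2\big[(1-3\eta)f_j-(1+3\eta)f_{k+1}\big]\\
&\ge\sum_{j\le k}b_j^2\sum_{l=j}^kg_l=\sum_{l\le k}\ell_l^2g_l.
\end{aligned}
$$

In other words, all the partial sums

$$
S_k=\sum_{j\le k}\ell_jv_j\Big(\tau_j-\tau_{j-1}-\frac{\ell_jg_j}{v_j}\Big)
$$

are nonnegative. Both $\ell_k$ and $v_k$ are nondecreasing in $k$, so the numbers $w_k=1/(\ell_kv_k)$ are nonincreasing. Set $w_{n+1}=0$. Summation by parts gives

$$
\tau_n-T=\sum_{k=1}^nS_k(w_k-w_{k+1})\ge0.
$$

This contradicts $\tau_n<T$. ∎

There are finitely many choices of $(u_1,\dots,u_n)$. For a randomized swarm, we apply Proposition 4.1 to each value of the seed and average. This gives one fixed $F_n$ for which the exceptional probability over the seed is at most (15).

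### 4.2 The minimax time

**Theorem 4.2.** *Let $0<\varepsilon<1$ and $0<T_0<\mathcal T(\varepsilon)$. There are $\kappa,\rho>0$ and $d_0$, depending only on $\varepsilon$ and $T_0$, such that the following holds for $d\ge d_0$. For every randomized $\rho$-admissible swarm of $N\le e^{\kappa d}$ agents, there is $F\in\mathcal F_d$ with*

$$
\mathbb P\big(F(x_i(\tau))>\varepsilon\ \text{ for all }i\text{ and all }\tau\le T_0\big)\ge1-e^{-\kappa d}.
$$

*The Lipschitz constant of $\nabla F$ is bounded in terms of $\varepsilon$ and $T_0$.*

*Proof.* Perturb the maximizer in Lemma 3.2 to obtain a positive, continuous, strictly decreasing $\ell$ on $[0,1]$ with

$$
\int_0^12f\ell^2\,df<1,\qquad J_\varepsilon(\ell)>T_0.
$$

By Fatou's lemma, a sufficiently fine partition $1=f_1>\dots>f_{n+1}=\varepsilon$ satisfies

$$
\sum_{j=1}^n\frac{\ell(f_j)(f_j-f_{j+1})}{\sqrt{2(1-f_{j+1})}}>T_0. \tag{19}
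$$

Put $\ell_0=0$, $\ell_j=\ell(f_j)$ and $b_j^2=\ell_j^2-\ell_{j-1}^2>0$. Summation by parts and the monotonicity of $\ell$ give

$$
\sum_jc_j^2=\sum_{j=1}^n\ell_j^2(f_j^2-f_{j+1}^2)+\ell_n^2f_{n+1}^2\le\int_0^12f\ell^2\,df<1.
$$

Take $v(f)=\sqrt{2(1+2\eta-f)_+}$ and $\rho=\eta c$. Then (A3) implies (14). As $\eta\to0$, the time $T$ of Proposition 4.1 tends to the left side of (19). Fix $\eta$ so small that (11) holds and $T>T_0$.

None of these choices depends on $d$ or $N$. So (15) is at most $C_1Ne^{-3\kappa d}$ for some $C_1,\kappa>0$. For $N\le e^{\kappa d}$ and large $d$, this is at most $e^{-\kappa d}$. The last assertion follows from (13). ∎

**Remark 4.1.** Theorems 3.3 and 4.2 show that $\mathcal T(\varepsilon)$ is the limit of the minimax time as $d\to\infty$, for admissible swarms with $\log N=o(d)$. By the last statement of Lemma 3.2, no such swarm satisfies (10) in all dimensions with a larger exponent than 4. With the exponent 4, none satisfies it with a smaller prefactor than $\frac14e^{13/2}$.

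### 4.3 A fixed Lipschitz constant

The Lipschitz constant in Theorem 4.2 depends on $\varepsilon$. We now fix it, as in the convergence analysis of [1]. Let $\mathcal F_d(L)$ consist of the $F\in\mathcal F_d$ with $L$-Lipschitz gradient. This class is empty for $L<2$, since $F(0)\le L\|x^*\|^2/2$.

**Theorem 4.3.** *Fix $L>2$ and put $K_L=\frac14(1-2/L)$.*

1. *For every $K>K_L$ and all sufficiently small $\varepsilon$, the solution of (9) reaches level $\varepsilon$ by time $\sqrt{K\log(1/\varepsilon)}$, for every $d$ and every $F\in\mathcal F_d(L)$.*
2. *For every $0<K<K_L$ and all sufficiently small $\varepsilon$, the following holds whenever $d\ge\log^4(1/\varepsilon)\log(2N)$. For every randomized admissible swarm of $N$ agents started at the origin, there is $F\in\mathcal F_d(L)$ such that, with probability at least $1/2$, no agent reaches level $\varepsilon$ by time $\sqrt{K\log(1/\varepsilon)}$.*

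*Proof.* (1) A convex function with $L$-Lipschitz gradient satisfies $\langle\nabla F(x),x-x^*\rangle\ge\|\nabla F(x)\|^2/L$. Hence the derivative in (7) is at least $2/L$. By (6), for $0<z<1$,

$$
\int_0^z2f\ell^2\,df\le1-2(1-z)/L.
$$

For $\varepsilon<z$, split $J_\varepsilon$ at $z$ and apply the Cauchy–Schwarz inequality on $[\varepsilon,z]$. This gives

$$
J_\varepsilon(\ell)\le\mathcal T(z)+\Big(\frac{1-2(1-z)/L}{4(1-z)}\log\frac z\varepsilon\Big)^{1/2}.
$$

Choose $z$ small, and then let $\varepsilon\to0$.

(2) Fix $\theta\in(0,1)$ and $\eta\in(0,1/5)$ with $g:=1-3\eta-(1+3\eta)\theta>0$. Let $n$ be the largest integer with $n^{-2}\theta^n\ge\varepsilon$. Then $n\sim\log(1/\varepsilon)/\log(1/\theta)$. Use the construction of Section 4.1 in $\mathbb R^{d-1}$, with

$$
f_j=\theta^{j-1},\qquad c_j=c=\frac1{(1+\eta)\sqrt n},\qquad v\equiv1.
$$

Condition (11) holds, and

$$
T=cg\sum_{j=1}^n\Big(\frac{1-\theta^{2j}}{1-\theta^2}\Big)^{1/2},\qquad
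\frac{T^2}{\log(1/\varepsilon)}\longrightarrow A:=\frac{g^2}{(1+\eta)^2(1-\theta^2)\log(1/\theta)}.
$$

If we let $\eta\to0$ and then $\theta\to1$, then $A\to1/2$. Put $r=\sqrt{1-2/L}$, and choose $\theta,\eta$ so that $r^2A/2>K$.

For $(y,z)\in\mathbb R\times\mathbb R^{d-1}$ define

$$
\widehat F_k(y,z)=\frac L2(y-y^*)^2+n^{-2}F_k(z/r),\qquad y^*=\sqrt{2(1-n^{-2})/L}.
$$

This function equals 1 at the origin and vanishes at a point of squared norm at most $2/L+r^2=1$. By (13), the Hessian of its second term is $O(n^{-1/2})$. Hence $\widehat F_k\in\mathcal F_d(L)$ for large $n$.

Run the given swarm on $\widehat F_k$, and write its agents as $(y_i,z_i)$. By (A3), their speeds are at most $\sqrt2$. The curves $\tau\mapsto z_i(r\tau/\sqrt2)/r$ thus form a swarm for the functions $F_k$, with speeds at most 1. This swarm satisfies (A1), and it satisfies (A2) for every $\rho>0$.

Proposition 4.1 gives $\widehat F_n>n^{-2}\theta^n\ge\varepsilon$ along all trajectories up to time $rT/\sqrt2$. For small $\varepsilon$, this time exceeds $\sqrt{K\log(1/\varepsilon)}$.

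Finally, $T\asymp\sqrt n$, $c\asymp n^{-1/2}$ and $d\gtrsim n^4\log(2N)$. So (15) is at most $C_1n^3N(2N)^{-C_2n}$, for positive constants $C_1,C_2$ independent of $\varepsilon$, $N$ and $d$. This tends to 0 as $\varepsilon\to0$, uniformly in $N$. ∎

### 4.4 Exponentially large swarms

We finish by showing that the restriction on $N$ in Theorem 4.2 has the correct order. The agents below need no communication. Each one guesses the minimizer and follows a proximal curve toward its guess.

**Theorem 4.4.** *Let $0<\eta\le\varepsilon<1$. There is an admissible swarm of at most $(3/\eta)^d$ agents, all started at the origin, that reaches level $\varepsilon$ on every $F\in\mathcal F_d$ by time*

$$
\sqrt{2(1-\varepsilon)/(1-\eta)^3}.
$$

*No admissible swarm started at the origin, of any size, can guarantee a time below $\sqrt{2(1-\varepsilon)}$.*

*Proof.* Take an $\eta$-net of $B(0,1)$ that lies in this ball and has at most $(3/\eta)^d$ points. For each point $u$ of the net and each $s\ge0$, let $X(s)$ be the unique solution of

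$$
X+\tfrac{\eta s}2\nabla F(X)=su. \tag{20}
$$

For $s>0$, it minimizes $F(x)+\|x-su\|^2/(\eta s)$. By the implicit function theorem, $X$ is smooth, and $X(0)=0$.

Agent $u$ moves as $x(\tau)=X(s)$ with $s=(1-\eta)^2\tau^2/2$. It is frozen at the infimum of the times at which $\frac12\|\dot x\|^2+F(x)>1$. This enforces (A3). Condition (A2) holds because (20) has a unique solution and involves $F$ only near that solution.

Choose $u$ with $\|u-x^*\|\le\eta$. For $0<s\le1$, put $w=\|X(s)/s-u\|$. Compare $X(s)$ with the point $sx^*$, where $F\le1-s$. This gives

$$
1-F(X(s))\ge s\,(1-\eta+w^2/\eta). \tag{21}
$$

Differentiating (20) gives $(I+\frac{\eta s}2\nabla^2F)X'=X/s$, so $\|X'\|\le1+w$. By the Cauchy–Schwarz inequality,

$$
(1+w)^2\le\Big(\frac1{1-\eta}+\eta\Big)\Big(1-\eta+\frac{w^2}\eta\Big)\le\frac{1-\eta+w^2/\eta}{(1-\eta)^2}.
$$

Consequently,

$$
\tfrac12\|\dot x\|^2=(1-\eta)^2s\|X'\|^2\le1-F(x),
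$$

so this agent is not frozen before $s=1$. By (21), it has $F\le\varepsilon$ at $s=(1-\varepsilon)/(1-\eta)\le1$. This corresponds to the stated time.

For the last assertion, let $b<1$ and let $e$ be a unit vector. Take $F(x)=\phi(\langle e,x\rangle)$, where $\phi$ is a narrow even mollification of $(1-s/b)_+$. Then $F\in\mathcal F_d$, and $F$ is $(1/b)$-Lipschitz. By (A3), every agent satisfies

$$
\Big|\frac d{d\tau}F(x_i)\Big|\le\frac{\sqrt{2(1-F(x_i))}}b.
$$

Hence $1-F(x_i(\tau))\le\tau^2/(2b^2)$. Let $b\to1$. ∎

For $\varepsilon<5/32$, Lemma 3.2 gives $\mathcal T(\varepsilon)^2>2(1-\varepsilon)$. Fix any target time strictly between $\sqrt{2(1-\varepsilon)}$ and $\mathcal T(\varepsilon)$. By Theorems 4.2 and 4.4, the smallest admissible swarm that meets this target on all of $\mathcal F_d$ has $e^{\Theta(d)}$ agents. For $\varepsilon\ge5/32$, the single agent (9) is optimal among admissible swarms started at the origin, in every dimension and for every swarm size.

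## 5 Conclusion

For locally informed agents that start at rest and gain no energy, we have found the exact high-dimensional minimax time on smooth convex objectives. Relative to the model (2), the large gain available in the Onsager framework comes from the friction operator. Steering along the steepest descent curve replaces polynomial decay by Gaussian decay in the clock $\tau$. Additional agents improve the worst case only when there are exponentially many of them.

Three questions remain open. The first is the minimax time in a fixed dimension as $\varepsilon\to0$, which is related to chasing nested convex bodies [13]. The second is the exact trade-off between time and $(\log N)/d$ for exponentially large swarms. The third is the minimax time when the norm of the friction operator is bounded.

## Appendix A. Proof of Lemma 3.2

We use the classical level-function method for extremal problems over monotone functions [14], and verify everything directly.

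**A sufficient condition.** Write $\|\ell\|_*^2=\int_0^12f\ell^2\,df$. For a positive, continuous, nonincreasing candidate $\ell_*$, put

$$
G(z)=\int_0^z\frac{\mathbb 1_{\{f>\varepsilon\}}}{\sqrt{2(1-f)}}\,df,\qquad H(z)=\int_0^z2f\,\ell_*(f)\,df.
$$

Suppose that $H\ge G$ on $[0,1]$. Every nonincreasing $\ell\ge0$ is, almost everywhere, a positive superposition of indicators of intervals $(0,z)$. Therefore

$$
J_\varepsilon(\ell)\le\int_0^12f\,\ell\,\ell_*\,df\le\|\ell\|_*\|\ell_*\|_*. \tag{22}
$$

Suppose also that $H=G$ at the right endpoints of all superlevel sets of $\ell_*$. Then $J_\varepsilon(\ell_*)=\|\ell_*\|_*^2$. So the maximum equals $\|\ell_*\|_*$, and it is attained at $\ell_*/\|\ell_*\|_*$.

**The case $\varepsilon\ge5/32$.** Take $\ell_*\equiv\sqrt{2(1-\varepsilon)}$. For $z\le\varepsilon$ we have $G=0$. For $z>\varepsilon$,

$$
H(z)-G(z)=\sqrt{2(1-z)}-\sqrt{2(1-\varepsilon)}\,(1-z^2).
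$$

This vanishes at $z=1$. It is nonnegative because $(1-z)(1+z)^2\le32/27$ and $1-\varepsilon\le27/32$. Thus the maximum is $\sqrt{2(1-\varepsilon)}$.

**The case $\varepsilon<5/32$.** The function

$$
\frac{q(8-9q)}{16(1-q)}=1-\frac{(4-3q)^2}{16(1-q)}
$$

increases from $0$ to $5/32$ on $[0,1/3]$, and it is smaller than $q$ for $q>0$. So the number $q$ in (4) is well defined, and $\varepsilon<q<1/3$. Let

$$
\varphi(f)=\frac1{2f\sqrt{2(1-f)}},\qquad
\ell_*(f)=\begin{cases}\varphi(q),&0\le f\le q,\\ \varphi(f),&q\le f\le1/3,\\ \varphi(1/3),&1/3\le f\le1.\end{cases}
$$

The function $\varphi$ decreases on $(0,2/3]$ and increases to infinity on $[2/3,1)$. Thus $\ell_*$ is nonincreasing, and

$$
(H-G)'(f)=2f\big(\ell_*(f)-\mathbb 1_{\{f>\varepsilon\}}\varphi(f)\big).
$$

We examine three intervals.

- On $[0,q]$, this derivative is positive before $\varepsilon$ and negative after it. The definition of $q$ gives $\sqrt{2(1-\varepsilon)}=(4-3q)/\big(2\sqrt{2(1-q)}\big)$. Hence
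  $$G(q)=\sqrt{2(1-\varepsilon)}-\sqrt{2(1-q)}=\frac q{2\sqrt{2(1-q)}}=H(q).$$
  So $H\ge G$ on this interval, with equality at both ends.
- On $[q,1/3]$, the derivative vanishes, so $H=G$.
- On $[1/3,1]$, the derivative is first positive and then negative. Since $\varphi(1/3)=3\sqrt3/4$,
  $$H(1)-H(1/3)=\tfrac89\varphi(1/3)=\sqrt{4/3}=G(1)-G(1/3).$$
  So again $H\ge G$, with equality at both ends.

The nonempty superlevel sets of $\ell_*$ end in $[q,1/3]\cup\{1\}$, where $H=G$. The sufficient condition applies, and

$$
\|\ell_*\|_*^2=q^2\varphi(q)^2+\int_q^{1/3}\frac{df}{4f(1-f)}+\frac89\cdot\frac{27}{16}
=\frac1{8(1-q)}+\frac14\log\frac{1-q}{2q}+\frac32.
$$

This is (4). Since $\ell_*$ is not constant, the second inequality in (22) is strict for $\ell\equiv1$. Hence $\mathcal T(\varepsilon)>J_\varepsilon(1)=\sqrt{2(1-\varepsilon)}$.

**The bound (8).** For $\varepsilon<5/32$, the definition of $q$ gives $(1-q)/(2q)=(1-9q/8)/(4\varepsilon)$. Therefore

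$$
\mathcal T(\varepsilon)^2-\frac{13}8-\frac14\log\frac1{4\varepsilon}
=\frac q{8(1-q)}+\frac14\log\Big(1-\frac{9q}8\Big)\le\frac{3q}{16}-\frac{9q}{32}<0.
$$

The middle expression tends to $0$ as $\varepsilon\to0$, because then $q\to0$.

For $\varepsilon\ge5/32$, inequality (8) is equivalent to $2\varepsilon-\frac14\log(4\varepsilon)\ge\frac38$. The minimum of the left side over $\varepsilon>0$ is $\frac14(1+\log2)$, which exceeds $\frac38$. ∎
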